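# A Sharp Threshold for Autonomous Certified Unlearning

Claude

*Autonomous unpublished manuscript*

## Abstract

Certified unlearning asks for a model that is statistically indistinguishable from one trained without the deleted records. In a decentralized network, the requesting client would ideally do this alone, using summaries stored during training. We determine when this is possible for convex Lipschitz losses in high dimension. Suppose that $N$ clients hold $n$ records, the model has dimension $d$, the target excess risk is $\gamma$, and the network stores $s=\mathrm{poly}(d)$ bits besides its raw data. For $d$ and $n$ polynomially large in $1/\gamma$, we find a threshold at $m=\Theta(\gamma^2n\log s)$ deletions. (i) Below it, exact unlearning needs no noise and no other client. (ii) Above it, every $(\varepsilon,\delta)$-certified scheme must involve $\Omega(\min\{N,\gamma^{-2}\})$ clients, as many as retraining from scratch. (iii) With no relation assumed between $d$ and $\gamma$, a scheme that stores $d^j$ bits and involves no other client supports at most $\tilde O(\gamma^2n+\gamma n\,d^{-1/(2j)})$ deletions. The lower bounds are unconditional and allow any training algorithm, stored summary and topology.

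## 1. Introduction

Machine unlearning [9] updates a trained model after some of its training records are withdrawn. Retraining always works, but it requires access to the retained data. In a network, those data belong to other clients, who may be offline or unwilling to serve someone else's request.

The usual remedy is to store something in advance. Sekhari et al. [19] store a Hessian and unlearn from the deleted records alone. They introduced the *deletion capacity*, the number of records that can be removed at a given excess risk, and left its optimal value open. Decentralized methods store past gradients [15] or use second-order corrections [22]. Lamri and Maniatakos [14] proposed a random-walk method, RR-DU. They asked whether unlearning can be autonomous, how decentralization affects deletion capacity, and whether differential privacy (DP) is a good way to certify it.

Answering these questions requires a lower bound against *every* stored summary. The known tight bound on capacity covers DP-based schemes that keep no side information [13]. It rests on privacy lower bounds for linear and quadratic losses. Such losses become easy once a summary is allowed, because the deleted records can be subtracted from a stored sum.

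We construct convex problems on which no small summary works, and we match the resulting bound with a simple algorithm. Our **contributions** are as follows.

- *Threshold.* In high dimension, the autonomous deletion capacity is $\Theta(\gamma^2n\log s)$, including the logarithm, whenever this is below the $\Omega(\gamma n)$ achieved by retraining (Corollary 5.3).
- *Participation.* Beyond the threshold, the number of clients needed jumps from zero to the number needed for retraining. When a single client makes the request, as in [14], about 90% of the others must take part, even for smooth losses.
- *Other dimensions.* We bound the capacity for every polynomial state size (Corollary 5.4). For i.i.d. data, constant $\varepsilon$ and a state about as large as the model, the answer is $\tilde\Theta(\gamma^2n+\gamma n/\sqrt d)$.
- *Technique.* We give a test for $j$-th order traces of the deleted data. Passing it requires one of about $d^j$ corrections, and a small state cannot hold them all.

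## 2. Related Work

**Private Decentralized Learning.** Network DP [11] protects each client against the views of the others, and correlated noise can recover central-DP accuracy [3]. A private model needs no update after a deletion. However, its capacity is only $\tilde\Theta(\varepsilon\gamma n/\sqrt d)$, even with a trusted curator [13].

**Certified Unlearning.** For constant $\gamma$ and Lipschitz Hessians, the Newton update of [19] has capacity $\tilde\Omega(n\sqrt\varepsilon/d^{1/4})$. Allouah et al. [2] obtain dimension-free capacity by optimizing on the retained data. Regehr et al. [17] nearly determine the minimax risk of $\varepsilon$-unlearning for smooth strongly convex losses. Our question is what remains possible when storage and access to retained data are both limited.

The closest lower bounds concern memory. Ghazi et al. [12] and Cherapanamjeri et al. [10] study the space needed to unlearn for concept classes. Radić et al. [16] show that forget-only unlearning can be impossible for prescribed learners such as support vector machines, and connect it to memorization. Here the scheme may choose its own learner, needs only approximate optimality, and may consult other clients. To our knowledge, no earlier capacity bound is tight in this generality.

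**Origins of the techniques.** Our algorithm is a variant of sharding [6] and of unlearning by resampling [21], analyzed through stability [7, 20]. The main novelty is the lower bound. Detecting training data by correlation comes from fingerprinting [8, 4], and Lemma A.4 adapts the Schwartz–Zippel induction [18].

## 3. Problem Statement

There are $N\ge2$ clients. Client $u$ holds $n/N$ records drawn from a distribution $\mathcal P_u$, and all records are independent. Write $D=(z_1,\dots,z_n)$ for the dataset. The parameter set $\Theta$ is the unit ball of $\mathbb R^d$, and each loss $\ell(\cdot;z)$ is convex and $1$-Lipschitz. The risk is
$$
\mathcal L(\theta)=\frac1N\sum_{u}\mathbb E_{z\sim\mathcal P_u}\,\ell(\theta;z),\qquad \mathcal L^*=\min_\Theta\mathcal L .
$$

A known nonempty set $R$ of clients may request deletions. Put $w=|R|/N$. A *request* is a set $F$ of at most $m$ positions held by $R$. Thus $w=1$ allows arbitrary requests, and $w=1/N$ is the single-client setting of [14]. We write $D\setminus F$ for the dataset with those positions left blank. Throughout, $c$ and $C$ denote small and large positive absolute constants.

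**Definition 3.1 (Scheme).** A scheme with $s$ bits of state consists of two algorithms $\mathcal A,\mathcal U$ that share a random seed.

- Training produces a state $M=\mathcal A(D)\in\{0,1\}^s$.
- On request $F$, algorithm $\mathcal U$ receives $M$, $F$, and the full datasets of the clients holding $F$, including the records to be deleted.
- It may adaptively call other clients. Each called client, or *helper*, hands over its whole dataset.
- It outputs a model $\hat\theta\in\Theta$.

The *helper cost* is the expected number of helpers, maximized over $D$ and $F$. The scheme is *autonomous* if this cost is zero.

**Decentralized formulation.** The state represents everything the network keeps besides raw data, such as models, checkpoints, gradients and Hessians. Copies are counted once. Computation and communication are unrestricted. A protocol on any fixed or changing graph is therefore a scheme, whose helpers are the other clients that consult their data.

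**Definition 3.2 (Certificate).** A scheme is $(\varepsilon,\delta)$-*certified* if there is a randomized map $\mathcal C$ such that, for all $D$, all requests $F$ and all measurable $E\subseteq\Theta$,
$$
\mathbb P[\hat\theta\in E]\le e^\varepsilon\,\mathbb P[\mathcal C(D\setminus F)\in E]+\delta,
$$
and the same holds with the two laws exchanged.

The certificate of [19] implies this one. So does the view-based certificate of [14], provided another client receives the unlearned model.

**Definition 3.3 (Deletion capacity).** A scheme is $\gamma$-*accurate* if, for all $(\mathcal P_u)$,
$$
\mathbb E_D\max_F\ \mathbb E_{\rm seed}\big[\mathcal L(\hat\theta)-\mathcal L^*\big]\le\gamma .
$$
The *autonomous deletion capacity* $m^*(s)$ is the largest $m\le wn$ for which every loss admits an autonomous, certified, $\gamma$-accurate scheme with $s$ bits of state.

Requests may depend on the data but not on the seed. In [14, 19] the maximum is also inside the expectation over the seed. That requirement is stronger, so our lower bounds apply to it too.

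The *i.i.d. model* is the case $N=n$, $w=1$, with all $\mathcal P_u$ equal. An autonomous scheme then sees only the state and the deleted records, as in [19].

**Unlearning via differential privacy.** For i.i.d. data, $\varepsilon\le1$ and $\delta\le n^{-2}$, there is an $(\varepsilon,\delta)$-DP learner with excess risk $O\big(n^{-1/2}+\sqrt{d\ln(1/\delta)}/(\varepsilon n)\big)$ [5]. Run it with parameters $(\varepsilon/m,\delta/(3m))$, round its output, and apply group privacy. For $C/\sqrt n\le\gamma\le 1/2$ and $s\ge Cd\ln(2/\gamma)$, this gives
$$
m^*(s)\ \ge\ \Big\lfloor c\,\varepsilon\gamma n\big/\sqrt{d\ln(n/\delta)}\Big\rfloor. \tag{1}
$$

## 4. Algorithm Design

### 4.1 Motivation

A $\gamma$-accurate model needs only about $w^2/\gamma^2$ records from $R$. A random sample of that size avoids the request with probability $\exp(-O(wm/(\gamma^2n)))$. We train enough models on independent samples that one of them is likely to survive.

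### 4.2 Spare models

Fix a large absolute constant $C_0$ and set
$$
T=\lceil C_0/\gamma^2\rceil,\quad T_R=\lceil w^2T\rceil,\quad \lambda=T^{-1/2},\quad \Lambda=4wTm/n .
$$
A *draw* $I$ consists of $T_R$ independent uniform positions held by $R$, each with weight $w/T_R$. If $w<1$, it also contains $T$ independent uniform positions outside $R$, each with weight $(1-w)/T$. Writing $\kappa_t$ for the weights, define
$$
\theta_I=\arg\min_{\theta\in\Theta}\ \sum_t\kappa_t\,\ell(\theta;z_{I_t})+\frac\lambda2\|\theta\|^2 .
$$

> **Algorithm 1: Unlearning with spare models**
>
> *Training.* Generate $K=\lceil e^\Lambda\ln(4/\gamma)\rceil$ independent draws from the seed. Store each $\theta_I$, rounded to a $(\gamma/4)$-net of $\Theta$.
>
> *Unlearning.* Erase every model whose draw meets $F$. Output the first remaining model, or $0$ if none remains.

Storing the draws instead of the seed costs $O(T\log n)$ further bits per model.

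## 5. Theoretical Analysis

### 5.1 Guarantee of the algorithm

**Theorem 5.1.** *Let $\gamma\le\min\{w,1/2\}$ and $m\le c\gamma n$. Algorithm 1 is autonomous and $(0,0)$-certified, and it stores at most*
$$
Cd\ln^2(2/\gamma)\,\exp\!\big(Cwm/(\gamma^2n)\big)
$$
*bits. It is $\gamma$-accurate in each of these cases:*

*(a) $n\ge C\gamma^{-2}$ and $m\le c\gamma^2n/w$;*

*(b) $n\ge C\gamma^{-3}$.*

*In case (b), retraining on a sample is also $(0,0)$-certified and $\gamma$-accurate. It uses no state and at most $\min\{N,C\gamma^{-2}\}$ helpers.*

*Proof sketch.* The first surviving draw is a uniform draw from the retained records. Stability bounds its risk, and a change of measure handles the dependence of $F$ on $D$. The full proof is in Appendix B.1.

### 5.2 A lower bound for all schemes

Let $N_0=\min\{|R|,\lfloor N/2\rfloor\}$ and $c_0=10^{-6}/32$. In the next theorem, $j$ is the order of the test, $k$ is the number of types of deletable record, and $h$ is the number of groups of potential helpers.

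**Theorem 5.2 (Main theorem).** *Let $\varepsilon,\delta\ge0$ and $\gamma>0$, and let $j,k,h$ be positive integers. Put*
$$
q=\lceil100je^\varepsilon\rceil,\qquad p=\lfloor d/(h+1)\rfloor,\qquad \Delta=\lfloor c_0p/\ln q\rfloor .
$$
*Suppose that*
$$
k\le cw^2/\gamma^2,\qquad h\le\min\{N-N_0,\ c/\gamma^2,\ p\}, \tag{H1}
$$
$$
p\ge(Cqk)^j,\qquad s\le \frac{p}{(Ck)^j}\binom\Delta j, \tag{H2}
$$
$$
m\ge Cj\gamma n\ln d\,/\sqrt k. \tag{H3}
$$
*Then there is a convex, $1$-Lipschitz, $C\gamma h$-smooth loss for which every $(\varepsilon,\delta)$-certified, $\gamma$-accurate scheme with $s$ bits of state has helper cost at least $(0.9-\delta)h$. Its records have $O\big(pq^j\binom\Delta j\big)$ bits. The same conclusion holds in the i.i.d. model.*

*Proof sketch.* The requesters' records describe a string $x\in[q]^\Delta$. Each group of other clients holds a random table that assigns a vector to every string. The loss forces an accurate model to correlate with most tables' entries at $x$. The request removes all information about a random set $J$ of $j$ symbols of $x$.

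Expand a table around $x$, and consider its component that involves exactly the symbols in $J$. There are $\binom\Delta j$ such components, so a small state knows little about the relevant one. Unless the table's owner is called, the output is nearly orthogonal to it. A certifier does not know $x_J$, and we show that it can rarely achieve this orthogonality while remaining correlated with the table. This distinguishes the two outputs. The full proof is in Appendix B.2.

### 5.3 Deletion capacity and participation

The following corollaries assume $\varepsilon\le1$, $\delta\le1/2$ and $\gamma\le cw$. The last assumption excludes only an easy regime: if $\gamma\ge C(w+n^{-1/2})$, a model trained without $R$ is already accurate. Both corollaries also hold in the i.i.d. model, and are proved in Appendix B.3.

**Corollary 5.3 (Threshold).** *Let $s=\lfloor d^a\rfloor$ with $a\ge2$. Assume $d\ge(a/\gamma)^{Ca}$ and $n\ge C\gamma^{-3}$, and set*
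$$
m_0=\gamma^2n\ln s\,/\,w .
$$
*For $m\le c\gamma n$, the least helper cost of a certified, $\gamma$-accurate scheme, in the worst case over losses, is*
$$
\begin{cases}0,& m\le c\,m_0,\\[2pt] \Theta\big(\min\{N,\gamma^{-2}\}\big),& m\ge C\,m_0.\end{cases}
$$
*If $|R|=1$ and $m\ge Cm_0$, the cost is at least $(0.9-\delta)(N-1)$, even for $1$-smooth losses.*

The constants do not depend on $a$. The lower bounds use neither $n\ge C\gamma^{-3}$ nor $m\le c\gamma n$.

**Corollary 5.4 (Other dimensions).** *For each $j\ge1$ there are $c_j,C_j>0$ such that, whenever $d^j\le s\le c_jd^{j+1}$,*
$$
m^*(s)\le C_j\,\gamma n\ln d\,\Big(\frac\gamma w+\Big(\frac s{d^{j+1}}\Big)^{1/(2j)}\Big).
$$
*This holds even for $1$-smooth losses. In the i.i.d. model with $\varepsilon=1$, $\delta=n^{-2}$, $\gamma\ge C/\sqrt n$ and $Cd\ln^2(2/\gamma)\le s\le cd^2$,*
$$
\Big\lfloor c\Big(\gamma^2n+\frac{\gamma n}{\sqrt{d\ln n}}\Big)\Big\rfloor\le m^*(s)\le C\ln d\,\Big(\gamma^2n+\frac{\gamma n\sqrt s}{d}\Big).
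$$

### 5.4 Comparison with baselines

The table takes $w=1$ and $\varepsilon=1$, and omits logarithms.

| Method | State | Helpers | Deletions supported |
|---|---|---|---|
| Differential privacy [13] | $d$ | $0$ | $\gamma n/\sqrt d$ |
| Newton update [19] (Lipschitz Hessian, constant $\gamma$) | $d^2$ | $0$ | $n/d^{1/4}$ |
| Algorithm 1 | $d$ | $0$ | $\gamma^2n$ |
| Retraining on a sample | $0$ | $\min\{N,\gamma^{-2}\}$ | $\gamma n$ |
| **Any autonomous scheme** | $d^j$ | $0$ | at most $\gamma^2n+\gamma n\,d^{-1/(2j)}$ |

**When DP is a good certifier.** In the i.i.d. model with $s=\tilde O(d)$, DP is optimal up to logarithms for $d\le\gamma^{-2}$. Algorithm 1 is optimal up to logarithms for $d\ge\gamma^{-2}$. No update computed from the deleted records and the state, including gradient ascent, beats the better of the two by more than logarithmic factors.

**The statistical rate.** Take $\gamma=\Theta(n^{-1/2})$ in the i.i.d. model, with $d$ and $s$ as in Corollary 5.3. A request for $O(\ln s)$ records already forces a certified scheme to read $\Omega(n)$ retained records.

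**Size of the records.** Any lower bound of this kind needs long records, since a scheme that can store $\gamma^{-2}$ records can retrain by itself. Ours have polynomial length for fixed $j$ and $\varepsilon$. They exceed the state bound in (H2) only by a factor $O((Cqk)^j)$, which is polynomial in $1/\gamma$ and independent of $d$. Up to such a factor, a useful summary must be as large as a sample that suffices for retraining.

## 6. Conclusion and Future Work

For high-dimensional convex learning with polynomial storage, keeping spare models is an optimal way to unlearn autonomously. Once a request exceeds what they can handle by a constant factor, certification requires as many participants as retraining.

The results have limits. They are worst-case statements, and the constants are not optimized. The hard losses are smooth but need not have Lipschitz Hessians. For $j\ge2$ and $d\ll\gamma^{-2j}$, we do not know whether the term $\gamma n\,d^{-1/(2j)}$ is attainable. It also remains open whether quasi-polynomial storage allows approximate certificates to reach capacity $\tilde\Omega(\gamma n)$.

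## References

[1] D. Achlioptas. Database-friendly random projections: Johnson–Lindenstrauss with binary coins. *JCSS*, 2003.

[2] Y. Allouah, J. Kazdan, R. Guerraoui, S. Koyejo. The utility and complexity of in- and out-of-distribution machine unlearning. *ICLR*, 2025.

[3] Y. Allouah, A. Koloskova, A. El Firdoussi, M. Jaggi, R. Guerraoui. The privacy power of correlated noise in decentralized learning. *ICML*, 2024.

[4] I. Attias, G. K. Dziugaite, M. Haghifam, R. Livni, D. M. Roy. Information complexity of stochastic convex optimization. *ICML*, 2024.

[5] R. Bassily, V. Feldman, K. Talwar, A. Thakurta. Private stochastic convex optimization with optimal rates. *NeurIPS*, 2019.

[6] L. Bourtoule et al. Machine unlearning. *IEEE S&P*, 2021.

[7] O. Bousquet, A. Elisseeff. Stability and generalization. *JMLR*, 2002.

[8] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.

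[9] Y. Cao, J. Yang. Towards making systems forget with machine unlearning. *IEEE S&P*, 2015.

[10] Y. Cherapanamjeri, S. Garg, N. Rajaraman, A. Sekhari, A. Shetty. The space complexity of learning-unlearning algorithms. *COLT*, 2025.

[11] E. Cyffers, A. Bellet. Privacy amplification by decentralization. *AISTATS*, 2022.

[12] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, A. Sekhari, C. Zhang. Ticketed learning–unlearning schemes. *COLT*, 2023.

[13] Y. Huang, C. L. Canonne. Tight bounds for machine unlearning via differential privacy. arXiv:2309.00886, 2023.

[14] H. Lamri, M. Maniatakos. Fully decentralized certified unlearning. arXiv:2512.08443, 2025.

[15] J. Qiao et al. PDUDT: Provable decentralized unlearning under dynamic topologies. *ICML*, 2025.

[16] L. Radić, V. Singhal, A. Sanyal. Why forget-only unlearning needs memorization. arXiv:2610.10519, 2026.

[17] M. Regehr, G. Kamath, A. Lowy. Near-optimal machine unlearning utility for smooth strongly convex losses. arXiv:2606.01527, 2026.

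[18] J. T. Schwartz. Fast probabilistic algorithms for verification of polynomial identities. *JACM*, 1980.

[19] A. Sekhari, J. Acharya, G. Kamath, A. T. Suresh. Remember what you want to forget: Algorithms for machine unlearning. *NeurIPS*, 2021.

[20] S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan. Stochastic convex optimization. *COLT*, 2009.

[21] E. Ullah, T. Mai, A. Rao, R. Rossi, R. Arora. Machine unlearning via algorithmic stability. *COLT*, 2021.

[22] H. Wu, Y. Tao, A. Zhou, S. Chen, F. Dressler, D. Yu. Certified unlearning in decentralized federated learning. arXiv:2601.06436, 2026.

## Appendix A. Tools

**Lemma A.1 (Stability [7, 20]).** *Let the records $z_t$ be independent, with weights $\kappa_t\ge0$. Let $\tilde\theta$ minimize $\sum_t\kappa_t\ell(\theta;z_t)+\lambda\|\theta\|^2/2$ over $\Theta$. Replacing records of total weight $\kappa$ moves $\tilde\theta$ by at most $2\kappa/\lambda$. Moreover, $f(\theta)=\sum_t\kappa_t\mathbb E\,\ell(\theta;z_t)$ satisfies*
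$$
\mathbb Ef(\tilde\theta)\le\min_\Theta f+\frac\lambda2+\frac2\lambda\sum_t\kappa_t^2 .
$$

*Proof.* The two objectives are $\lambda$-strongly convex, and their difference is $2\kappa$-Lipschitz. The distance $y$ between their minimizers therefore satisfies $\lambda y^2\le2\kappa y$. Swapping each $z_t$ with an independent copy now gives $\mathbb E[f(\tilde\theta)-\sum_t\kappa_t\ell(\tilde\theta;z_t)]\le\sum_t2\kappa_t^2/\lambda$. Compare the regularized objective at $\tilde\theta$ and at a minimizer of $f$ to finish. ∎

A *sign matrix* with $p$ rows has independent uniform entries $\pm p^{-1/2}$. Fix $\tau=10^{-3}$. A matrix $G$ *preserves* a set $\mathcal S$ of vectors if
$$
|\langle Gy,Gy'\rangle-\langle y,y'\rangle|\le\tau\|y\|\|y'\|\qquad\text{for all }y,y'\in\mathcal S .
$$

**Lemma A.2 (Random projections [1]).** *A sign matrix with $p$ rows preserves a finite set $\mathcal S$ except with probability at most $4|\mathcal S|^2e^{-p\tau^2/8}$.*

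*Proof.* By [1], the squared norm of a fixed vector is distorted by a factor outside $1\pm\tau$ with probability at most $2e^{-p\tau^2/8}$. Apply this to sums and differences of the normalized vectors. ∎

**Lemma A.3 (Maximal inequality).** *Let $\xi$ be a vector of independent uniform signs. Let $A_1,\dots,A_{2^s}$ be fixed linear maps of rank at most $r$ and operator norm at most $4$. Then $\mathbb E\max_i\|A_i\xi\|^2\le64(s+r)$.*

*Proof.* Let $g$ be a standard Gaussian vector. Using $\cosh y\le e^{y^2/2}$,
$$
\mathbb Ee^{\|A_i\xi\|^2/64}=\mathbb Ee^{\langle g,A_i\xi\rangle/\sqrt{32}}\le\mathbb Ee^{\|A_i^\top g\|^2/64}\le2^{r/2}.
$$
Sum over $i$ and apply Jensen's inequality. ∎

For $0<\rho<1$, choose unit vectors $\psi_1,\dots,\psi_q\in\mathbb R^q$ with pairwise inner products $1-\rho$. They exist because $\rho I+(1-\rho)\mathbf 1\mathbf 1^\top$ is positive definite. On $\mathcal H=(\mathbb R^q)^{\otimes\Delta}$, let $Q_{i,\sigma}$ be the orthogonal projection of the $i$-th factor onto $\psi_\sigma$. Put $Q_{i,\sigma}^\perp=I-Q_{i,\sigma}$.

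**Lemma A.4 (Few strings annihilate a tensor).** *Fix $\zeta\in\mathcal H$ and $J\subseteq[\Delta]$ with $|J|=j$. For uniform $y\in[q]^J$,*
$$
\mathbb P\Big[\Big\|\prod_{i\in J}Q^\perp_{i,y_i}\zeta\Big\|^2<(\rho/2)^j\|\zeta\|^2\Big]\le\frac jq .
$$

*Proof.* For $\sigma\ne\sigma'$, the largest eigenvalue of $\psi_\sigma\psi_\sigma^\top+\psi_{\sigma'}\psi_{\sigma'}^\top$ is $2-\rho$. Hence $Q^\perp_{i,\sigma}+Q^\perp_{i,\sigma'}\succeq\rho I$. For any vector $\zeta'$, at most one $\sigma$ can therefore satisfy $\|Q^\perp_{i,\sigma}\zeta'\|^2<(\rho/2)\|\zeta'\|^2$.

Apply the $j$ projections in turn. Given the earlier symbols, each retains at least a fraction $\rho/2$ of the squared norm, except with probability at most $1/q$. A union bound completes the proof. ∎

## Appendix B. Proofs of Main Results

### B.1 Proof of Theorem 5.1

Subtracting $\ell(0;z)$ from the loss, we may assume $|\ell|\le1$.

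**Step 1: Certificate and storage.** The certifier generates the draws, skips those that meet a blank, and trains and rounds the first remaining model. It returns $0$ if there is none. Its output has exactly the law of $\hat\theta$. The net can be chosen with at most $(12/\gamma)^d$ points, which gives the storage bound.

**Step 2: Survival.** Put $\eta=m/(wn)\le1/2$. Since $w^2T\ge1$, we have $T_R\le2w^2T$. A draw therefore avoids $F$ with probability at least $(1-\eta)^{T_R}\ge e^{-\Lambda}$. All draws fail with probability at most $\gamma/4$, and the excess risk of $0$ is at most $1$. Rounding costs another $\gamma/4$.

Fix any rule $F=F(D)$. Let the *actual law* of $(D,I)$ be the one in which, given $D$, the draw $I$ is conditioned to avoid $F$. It remains to show that $\mathbb E\mathcal L(\theta_I)-\mathcal L^*\le\gamma/2$ under this law.

Let the *reference law* make $I$ an unconditioned draw independent of $D$. The actual law has density at most $e^\Lambda$ with respect to the reference law. Write $\mathcal L_D=\frac1n\sum_i\ell(\cdot;z_i)$, and note that $\sum_t\kappa_t^2\le2/T$.

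**Step 3: Case (a).** Under the reference law, Lemma A.1 applied conditionally on $D$ gives $\mathbb E\mathcal L_D(\theta_I)\le\mathcal L^*+5/\sqrt T$. Replacing $z_i$ moves $\theta_I$ by at most $2/\lambda$ times the total weight on position $i$. These weights sum to one, so swapping with independent copies gives
$$
\mathbb E[\mathcal L(\theta_I)-\mathcal L_D(\theta_I)]\le2/(\lambda n).
$$
In case (a) we have $n\ge T$ and $\Lambda\le1$. Excess risk is nonnegative, so its mean under the actual law is at most $7e/\sqrt T\le\gamma/2$.

**Step 4: Case (b).** Under the actual law, the positions in $I$ are still independent given $D$. The function $f$ in Lemma A.1 then differs from $\mathcal L_D$ by at most $2m/n$ pointwise. Thus
$$
\mathbb E\mathcal L_D(\theta_I)\le\mathcal L^*+5/\sqrt T+4m/n .
$$
Write $\mathcal L(\theta_I)-\mathcal L_D(\theta_I)$ as a sum over positions. Those in $I$ contribute at most $4T/n$. Let $Y$ be the contribution of the others.

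Under the reference law, condition on $I$ and its records. Then $Y$ is a sum of independent centered terms, each with range at most $2/n$. Hoeffding's lemma gives $\mathbb Ee^{tY}\le e^{t^2/(2n)}$. Under the actual law, Jensen's inequality therefore gives $t\,\mathbb EY\le\Lambda+t^2/(2n)$ for all $t>0$. Hence $\mathbb EY\le\sqrt{2\Lambda/n}$, and the excess risk is at most
$$
5/\sqrt T+4m/n+4T/n+\sqrt{2\Lambda/n}.
$$
This is at most $\gamma/2$, because $m\le c\gamma n$, $\Lambda\le4\gamma T$ and $n\ge C\gamma^{-3}$.

**Step 5: Retraining.** Take $w=1$, draw $I$ from the retained positions after the request arrives, and call the at most $T$ clients who hold it. The output depends only on $D\setminus F$, and Step 4 bounds its risk. ∎

### B.2 Proof of Theorem 5.2

Set
$$
\mu=1000\gamma,\qquad\beta=5/\tau,\qquad\rho=1/(100k),\qquad g=\lceil\log_2d\rceil+2 .
$$
By (H2), $p$ exceeds any absolute constant that we need, and $\Delta\ge2j$. Also $q^\Delta\le e^{p\tau^2/32}$. By Lemma A.2, a sign matrix with $p$ rows preserves any given $q^\Delta$ vectors except with probability at most
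$$
4e^{-p\tau^2/16}\le 0.01/p. \tag{2}
$$
Write $\mathrm{Ham}$ for Hamming distance on $[q]^\Delta$.

**Step 1: Hints about a string.** There are sets $\Gamma(1),\dots,\Gamma(\Delta)\subseteq[k]$, each of size at most $g$, such that any $k$ of them cover more than half of $[k]$. Indeed, form each set from $g$ independent uniform elements. The property then fails with probability at most $\Delta^k2^k2^{-gk}<1$.

For $b\in[k]$, put $B_b=\{i:b\in\Gamma(i)\}$. The *hint of type $b$* for a string $x\in[q]^\Delta$ is the pair $(b,x_{B_b})$. Give each possible hint its own standard basis vector, and define
$$
e(x)=k^{-1/2}\sum_b e_{(b,x_{B_b})}.
$$
Then $\langle e(x),e(y)\rangle$ is the fraction of hints shared by $x$ and $y$. It is below $1/2$ whenever $\mathrm{Ham}(x,y)\ge k$.

Fix a realization $W$ of a sign matrix with $p$ rows that preserves all the $e(x)$. Put $X(x)=We(x)$. Then
$$
\|X(x)\|^2\ge1-\tau,\qquad
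\langle X(x),X(y)\rangle\le1+\tau-\tfrac12\mathbf 1\{\mathrm{Ham}(x,y)\ge k\}. \tag{3}
$$

**Step 2: Tables.** Put $\psi(x)=\bigotimes_i\psi_{x_i}\in\mathcal H$, so that $\langle\psi(x),\psi(y)\rangle=(1-\rho)^{\mathrm{Ham}(x,y)}$. For $J\subseteq[\Delta]$ of size $j$, define the orthogonal projections
$$
\Xi_{x,J}=\prod_{i\notin J}Q_{i,x_i},\qquad
\Pi_{x,J}=\Big(\prod_{i\in J}Q^\perp_{i,x_i}\Big)\Xi_{x,J}.
$$
The projection $\Xi_{x,J}$ fixes $\psi(x)$ and does not depend on $x_J$. For fixed $x$, the $\Pi_{x,J}$ have mutually orthogonal ranges. Their sum $\Pi_x$ is therefore a projection of rank $r=(q-1)^j\binom\Delta j$.

For each $x$, take a $\frac14$-net of size at most $9^r$ of the unit sphere in the range of $\Pi_x$. By Lemma A.2, some matrix $S$ with $\nu=O(r+p)$ rows preserves the union of these nets and all the $\psi(x)$. Fix it. The net property gives
$$
\|S\Pi_x\|_{\rm op}\le\tfrac43\sqrt{1+\tau}\le2\qquad\text{for every }x. \tag{4}
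$$

Let $G_1,\dots,G_h$ be independent $p\times\nu$ sign matrices. The $v$-th *table* is the map $\Phi_v(x)=G_vS\psi(x)$. By (2) and $h\le p$, the following event $\mathcal G$ has probability at least $0.99$:
$$
\big|\langle\Phi_v(x),\Phi_v(y)\rangle-(1-\rho)^{\mathrm{Ham}(x,y)}\big|\le3\tau\qquad\text{for all }v,x,y. \tag{5}
$$

**Step 3: The learning problem.** Split the first $(h+1)p$ coordinates of $\theta$ into blocks $\theta_0,\dots,\theta_h\in\mathbb R^p$. Rescale them as $\bar\theta_0=2\theta_0$ and $\bar\theta_v=2\sqrt h\,\theta_v$ for $v\ge1$. Define
$$
\mathcal K_v=\mathrm{conv}\{(X(y),\Phi_v(y)):y\in[q]^\Delta\},\qquad
t_v(\theta)=\mathrm{dist}\big((\bar\theta_0,\bar\theta_v),\mathcal K_v\big).
$$
Let $H(t)=t^2/2$ for $t\le1$, and $H(t)=t-1/2$ otherwise. The function $H(\mathrm{dist}(\cdot,\mathcal K_v))$ is the Moreau envelope of the distance. It is therefore convex, $1$-Lipschitz and $1$-smooth.

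Choose $N_0$ clients of $R$. Divide all remaining clients as evenly as possible into $h$ groups. Group $v$ contains a fraction $w_v\ge1/(4h)$ of all clients. There are three kinds of record:

- a null record, with loss $0$;
- a hint $(b,\alpha)$, with loss $-\langle We_{(b,\alpha)},\theta_0\rangle$;
- a table record $(v,G_v)$, with loss $\dfrac{\mu\beta}{hw_v}H(t_v(\theta))$.

The columns of $W$ are unit vectors. A table loss is $8\mu\beta\sqrt h$-Lipschitz and $16\mu\beta h$-smooth. By (H1), the loss has the stated regularity. Records have $O(p\nu)=O\big(pq^j\binom\Delta j\big)$ bits.

Given $x$ and $G_1,\dots,G_h$, define the distributions as follows. Every record in group $v$ equals $(v,G_v)$. Each record of the $N_0$ chosen clients is, with probability $2\mu\sqrt k\,N/N_0$, a hint for $x$ of uniform type. Otherwise it is null. This is a valid probability by (H1), since $N_0/N\ge w/3$. The risk is
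$$
\mathcal L(\theta)=\mu\Big[-\langle X(x),\bar\theta_0\rangle+\frac\beta h\sum_{v=1}^hH(t_v(\theta))\Big]. \tag{6}
$$
The *pattern* lists whether each position holds a null record, a hint of a given type, or a table of a given index. Its law does not depend on $x$ or the $G_v$.

In the i.i.d. model, each record is instead a hint of uniform type with probability $2\mu\sqrt k\le1/2$, table $v$ with probability $w_v=1/(2h)$, and null otherwise. Group $v$ consists of the clients who drew table $v$. Equation (6) and everything below are unchanged.

**Step 4: The request and the test.** Draw $x\in[q]^\Delta$, a $j$-set $J\subseteq[\Delta]$ and an index $v\in[h]$ uniformly. These variables, the tables, the pattern and the seed are mutually independent.

Let $F$ consist of all hints whose type lies in $\bigcup_{i\in J}\Gamma(i)$. No client holding $F$ has a table record, and **$D\setminus F$ does not depend on $x_J$**.

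We have $\mathbb E|F|\le2\mu njg/\sqrt k$, so (H3) gives $\mathbb P[|F|>m]\le0.01$. This event is determined by $J$ and the pattern. When it occurs, define the outputs of both the scheme and the certifier to be $0$, with no helpers.

For a model $\theta$, put
$$
\zeta(\theta)=\Xi_{x,J}S^\top G_v^\top\bar\theta_v .
$$
Call $\theta$ *flagged* if
$$
\|\zeta(\theta)\|\ge\tfrac12\qquad\text{and}\qquad\|\Pi_{x,J}\zeta(\theta)\|^2<\tfrac14(\rho/2)^j. \tag{7}
$$

**Step 5: A certified output is rarely flagged.** Condition on $J$, $v$, the symbols of $x$ outside $J$, the tables, the pattern and the certifier's coins. The certifier's output and its vector $\zeta$ are now fixed, while $x_J$ is still uniform. By Lemma A.4, this output is flagged with probability at most $j/q$.

For fixed $x,J,v$, tables and pattern, the flagged models form a fixed set. Apply Definition 3.2 to that set and average:
$$
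\mathbb P[\hat\theta\text{ is flagged}]\le e^\varepsilon j/q+\delta\le0.01+\delta. \tag{8}
$$

**Step 6: Accuracy gives the first condition in (7).** Assume $\mathcal G$. The point with rescaled blocks $X(x),\Phi_1(x),\dots,\Phi_h(x)$ lies in $\Theta$. Hence $\mathcal L^*\le-\mu(1-\tau)$.

For any $\theta$ and any index $v'$, write the nearest point of $\mathcal K_{v'}$ to $(\bar\theta_0,\bar\theta_{v'})$ as a convex combination of its generators. Let $\varphi_{v'}$ be the weight on strings at distance at least $k$ from $x$. By (3),
$$
\langle X(x),\bar\theta_0\rangle\le1+\tau-\varphi_{v'}/2+2t_{v'} .
$$
Also $\beta H(t)\ge3t-9/(2\beta)\ge3t-\tau$. Average these inequalities over $v'$ and substitute into (6):
$$
\frac1h\sum_{v'}\big(\varphi_{v'}/2+t_{v'}\big)\le3\tau+\frac{\mathcal L(\theta)-\mathcal L^*}{\mu}.
$$
Take $\theta=\hat\theta$. By accuracy, the right side has expectation at most $0.004$ when restricted to $\mathcal G\cap\{|F|\le m\}$. The index $v$ is uniform and independent of the run. By Markov's inequality, with probability at least $1-0.01-0.01-0.04=0.94$, that event holds and $\varphi_v/2+t_v\le1/10$.

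In this case the rescaled block $\bar\theta_v$ of $\hat\theta$ has norm at most $2$. Since $(1-\rho)^k\ge0.99$, (5) also gives
$$
\|\zeta(\hat\theta)\|\ge\langle\zeta(\hat\theta),\psi(x)\rangle=\langle\bar\theta_v,\Phi_v(x)\rangle\ge0.99(1-\varphi_v)-3\tau-2t_v\ge\tfrac12 .
$$
Thus
$$
\mathbb P\big[\|\zeta(\hat\theta)\|\ge\tfrac12\text{ and }\|\bar\theta_v\|\le2\big]\ge0.94. \tag{9}
$$

**Step 7: Without a helper, the second condition in (7) holds.** Condition on $x$, $v$, the pattern, the seed and all tables except $G_v$. The matrix $G_v$ and the set $J$ remain independent and uniform.

For every possible state $M\in\{0,1\}^s$ and every $j$-set $J'$, run $\mathcal U$ with state $M$ on the request defined by $J'$. Let $Y_{M,J'}$ be the rescaled $v$-th block of its output. Set $Y_{M,J'}=0$ instead if the request is too large, the run calls a member of group $v$, it does not halt, or the block has norm above $2$. These vectors are determined without $G_v$.

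For each $M$, define a linear map on $p\times\nu$ matrices by
$$
A_M\xi=\big(\Pi_{x,J'}S^\top\xi^\top Y_{M,J'}\big)_{J'} .
$$
Its rank is at most $r$. By orthogonality of the projections and (4),
$$
\|A_M\xi\|^2\le4\sum_{J'}\|\xi S\Pi_{x,J'}\|_{\rm F}^2=4\|\xi S\Pi_x\|_{\rm F}^2\le16\|\xi\|_{\rm F}^2 .
$$
Lemma A.3, applied to $\xi=\sqrt p\,G_v$, gives
$$
\mathbb E\max_M\|A_MG_v\|^2\le64(s+r)/p .
$$
The true state $M=\mathcal A(D)$ may depend on $G_v$, but it does not depend on $J$. Averaging over $J$ and using (H2),
$$
\mathbb E\big\|\Pi_{x,J}S^\top G_v^\top Y_{M,J}\big\|^2\le\frac{64}p\Big(\frac{s}{\binom\Delta j}+q^j\Big)\le\frac{128}{(Ck)^j}.
$$
Since $\rho/2=1/(200k)$, Markov's inequality gives
$$
\mathbb P\Big[\big\|\Pi_{x,J}S^\top G_v^\top Y_{M,J}\big\|^2\ge\tfrac14(\rho/2)^j\Big]\le512\,(200/C)^j\le0.01. \tag{10}
$$

**Step 8: Conclusion.** Suppose that the event in (9) holds, the event in (10) fails, and no member of group $v$ is called. Then $Y_{M,J}=\bar\theta_v$. Since $\Pi_{x,J}\Xi_{x,J}=\Pi_{x,J}$, the output is flagged. Combining this with (8),
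$$
0.93-\mathbb P[\text{a member of group }v\text{ is called}]\le0.01+\delta .
$$
The groups are disjoint, and $v$ is uniform and independent of the run. The expected number of helpers is therefore at least $(0.92-\delta)h$. Some dataset and request attain this average. ∎

### B.3 Proofs of the corollaries

**Corollary 5.3.** The hypothesis on $d$ gives $Cd\ln^2(2/\gamma)\le s^{3/4}$. If $m\le cm_0$, the exponential factor in Theorem 5.1 is at most $s^{1/4}$. Algorithm 1 then fits in the state and needs no helpers. The retraining scheme of that theorem gives helper cost $O(\min\{N,\gamma^{-2}\})$ for all $m\le c\gamma n$.

For the lower bound, apply Theorem 5.2 with
$$
j=\lceil2a\rceil,\qquad k=\lfloor cw^2/\gamma^2\rfloor,\qquad h=\min\{N-N_0,\lfloor c/\gamma^2\rfloor\},
$$
where $c$ is the constant in (H1). These integers are positive when $\gamma/w$ is small enough. We have $q=O(a)$ and $p\ge\gamma^2d$. The assumption $d\ge(a/\gamma)^{Ca}$, with a large enough constant, gives $h\le p$, the first part of (H2), and $\Delta/(Cjk)\ge\sqrt d$. Hence
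$$
\frac p{(Ck)^j}\binom\Delta j\ge\Big(\frac\Delta{Cjk}\Big)^j\ge d^{j/2}\ge s .
$$
The right side of (H3) is $O(m_0)$. Finally, $N-N_0\ge N/2$, so $h=\Omega(\min\{N,\gamma^{-2}\})$.

If $|R|=1$, the assumption $\gamma\le cw$ makes $\gamma N$ a small constant. Then $h=N-1$, and the loss is $1$-smooth. ∎

**Corollary 5.4.** Apply Theorem 5.2 with $h=1$ and
$$
k=\Big\lfloor\min\big\{cw^2/\gamma^2,\ c_j'\,(d^{j+1}/s)^{1/j}\big\}\Big\rfloor .
$$
Here $q=O(j)$, $p\ge d/3$ and $p\binom\Delta j=\Omega_j(d^{j+1})$. Since $s\ge d^j$, a small enough $c'_j$ ensures both parts of (H2). A small enough $c_j$ then ensures that $d$ is large and $k\ge1$. The loss is $1$-smooth.

The theorem gives positive helper cost whenever (H3) holds. Thus $m^*(s)<Cj\gamma n\ln d/\sqrt k$, which is the first claim.

In the second claim, the upper bound is the case $j=1$. The lower bound follows by taking the better of Theorem 5.1(a) and (1). ∎
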